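\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, enumerate}
\usepackage[margin=.75in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{Optimal confidence bands for arbitrary conditional functionals,\\ and a converse for the restricted score test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many function-valued parameters arise by applying a real-valued functional to the conditional distribution of an outcome given covariates. We study simultaneous inference on such a parameter when it is assumed to be smooth but no nuisance function is. For any continuous functional on a compact convex model, we show that confidence bands of vanishing width exist if and only if the parameter minimizes a risk that is linear in the distribution. For every other functional, even pointwise asymptotic validity is incompatible with consistent testing. We then determine the minimax width for every functional, with no differentiability assumption: up to constants for all H\"older exponents, and with the exact constant for exponents up to one. These widths are attained by inverting a single restricted score test, which is valid in finite samples and does not depend on the smoothness class. For regular risk minimizers, we give an explicit class of directions that attains the exact local efficiency bound for all H\"older exponents at once.
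\end{abstract}

\section{Introduction}

Conditional means, quantiles, variances and treatment effects all have the form $\theta(x)=T(Q_x)$, where $Q_x$ is the distribution of an outcome given $X=x$ and $T$ is a real-valued functional. An investigator may be willing to assume that the function of interest is smooth, yet have no opinion on how the remaining features of $Q_x$ vary with $x$. It is then natural to ask for which $T$ calibrated inference is possible, and how precise it can be.

Hudson, Carone and Shojaie (2021) proposed a general method for parameters that minimize a population risk. Their restricted score test checks whether the derivative of the risk at a null value vanishes over a class of directions, and its inversion over a smoothness class yields a confidence band. When the loss does not involve the unknown distribution, no nuisance function has to be estimated. Their theory concerns calibration. It does not bound the width of the band, and it leaves the choice of directions to future work. Nor does it say whether risk minimization is essential or only convenient. Osom, Shojaie and Hudson (2026) have since developed tests of constancy for general smooth conditional functionals.

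Several literatures bear on these questions. Robins and Ritov (1997) and Shah and Peters (2020) showed that uniformly valid inference on treatment effects and on conditional independence requires assumptions on nuisance functions. The rates available under such assumptions have been found for particular functionals (Kennedy et al., 2024; Aronow and Lopatto, 2026; Hou and Li, 2026). In the theory of forecast evaluation, continuous real-valued functionals that minimize an expected loss are characterized by convexity of their level sets (Osband, 1985; Lambert et al., 2008; Steinwart et al., 2014). This theory has been used to describe consistent M-estimators (Dimitriadis et al., 2024) and to build sequential tests (Casgrain et al., 2024). For a single linear functional on a convex model, Donoho and Liu (1991) expressed the minimax rate through a Hellinger modulus. For a regression function, the uniform rate is due to Stone (1982), and exact constants are known under Gaussian noise (Korostelev, 1993; Donoho, 1994; Ga\"iffas, 2007). Multiscale tests and the confidence regions they induce were developed by D\"umbgen and Spokoiny (2001), D\"umbgen (2003), Rohde (2008) and Davies et al.\ (2009).

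Here we treat all continuous functionals on compact convex models together. First, we prove a converse to the program of Hudson et al.: among all possible procedures, inference without nuisance assumptions is possible only for minimizers of a linear risk. Second, we find the minimax width of a confidence band for every functional, and for H\"older exponents up to one we find its exact constant. The functional need not be differentiable or estimable at the parametric rate. One restricted score test attains these widths for all smoothness classes simultaneously. Third, for regular risk minimizers we give an explicit choice of directions that is exactly efficient at each point, whatever the H\"older exponent. To our knowledge, neither the converse nor a formula for the width in this generality has been available.

We proceed as follows. Section~\ref{sec:overview} introduces the problem, and Section~\ref{sec:test} constructs the test. Section~\ref{sec:properties} contains the characterization and the width formulas. Section~\ref{sec:implementation} treats regular risk minimizers, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material.

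\section{Overview of the framework}\label{sec:overview}

\subsection{Preliminaries}

We observe independent draws $(X_1,Y_1),\ldots,(X_n,Y_n)$ from a distribution $P$, where $X\in[0,1]^d$ and $Y$ takes values in a Polish space $\mathcal{Y}$. Let $\cQ$ be a convex and weakly compact set of distributions on $\mathcal{Y}$, and write $Qf:=\int f\,dQ$. Let $T:\cQ\to\mathbb{R}$ be weakly continuous and not constant. After an affine change of scale, its range is $[0,1]$. The parameter of interest is
\[
\theta_P:x\mapsto T(Q_x),
\]
where $Q_x$ is the conditional distribution of $Y$ given $X=x$.

For $s>0$, put $r:=\lceil s\rceil-1$, and let $[u]_s$ be the largest H\"older constant of exponent $s-r$ among the partial derivatives of $u$ of order $r$. Let $\Theta$ be the class of functions $\theta:[0,1]^d\to[0,1]$ with $[\theta]_s\le L$, where $L>0$. Given $g_0\in(0,1)$, the model $\cM$ consists of all $P$ such that
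\[
X\text{ has a density }g\ge g_0,\qquad Q_x\in\cQ\text{ for all }x,\qquad \theta_P\in\Theta .
\]
The maps $x\mapsto g(x)$ and $x\mapsto Q_x$ are only required to be measurable.

Fix $\alpha\in(0,1/4)$ and a closed cube $\cO\subset(0,1)^d$ of positive volume. A band is \emph{honest} if, for every $P\in\cM$, it contains $\theta_P(x)$ for all $x\in\cO$ with probability at least $1-\alpha$. Its width is the supremum of its lengths over $\cO$. The \emph{minimax width} $W_n$ is the infimum of all $w$ for which some honest band has width at most $w$ with probability at least $1-\alpha$ under every $P\in\cM$.

We call $T$ a \emph{linear risk minimizer} if there is a continuous map $(Q,t)\mapsto R_Q(t)$ on $\cQ\times[0,1]$, affine in $Q$, such that $T(Q)$ is the unique minimizer of $R_Q$. In that case $\theta_P$ minimizes $\theta\mapsto E_P[R_{Q_X}(\theta(X))]$. If $\cQ$ contains all distributions on a compact space, the definition says that $R_Q(t)=Q\ell(t,\cdot)$ for a continuous loss $\ell$ that does not depend on $Q$. Linearity is what gives the notion content, since every functional minimizes $t\mapsto\{t-T(Q)\}^2$.

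\subsection{Working examples}

We describe the examples on their natural scales. In Example 1, $T$ is the mean and $\cQ=\{Q:\int|y|^p\,dQ\le1\}$ with $1<p\le2$. In Example 2, $T$ is the median, and $\cQ$ consists of the distributions on $[0,1]$ that give each subinterval of length $a$ mass at least $a^\gamma/2$, where $\gamma\ge1$. Both functionals have convex level sets. Neither is uniformly estimable at the parametric rate when $p<2$ or $\gamma>1$, respectively.

In Example 3, $T$ is the variance of an outcome in $[0,1]$. Its zero level set, the set of point masses, is not convex. In Example 4, $Y$ consists of a treatment assigned by a fair coin and a binary response, with response probabilities $(p_0,p_1)\in[0.1,0.9]^2$ in the two arms. The risk difference and the risk ratio have convex level sets. The odds ratio does not: it equals $4$ at $(0.2,0.5)$ and at $(0.5,0.8)$, but not at their midpoint. If the treatment probability is also free to vary in $[0.1,0.9]$, confounding destroys convexity for all three.

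\subsection{General inferential strategy}

Two distributions with the same value of $T$ can alternate along $x$ at an arbitrarily fine scale without affecting $\theta_P$. The sample then looks as if it came from their mixture. The hypothesis $\theta_P(x)=t$ is therefore no more restrictive than the hypothesis that $Q_x$ lies in the convex hull of $\{T=t\}$. This gives our lower bounds.

It also explains why score tests suffice. Convex hypotheses can be separated with the best error exponent by sums of scores. We choose these scores in matched pairs, so that of two sufficiently different null functions at least one is rejected, whatever the outcomes are. The width of the band is then controlled by the covariates alone, and $\theta_P$ is never estimated.

\section{Construction of the test}\label{sec:test}

\subsection{Convex hulls of level sets}

Let $\cK_t$, $\cK_t^-$ and $\cK_t^+$ be the closed convex hulls of $\{T=t\}$, $\{T\le t\}$ and $\{T\ge t\}$. For $\lambda\in(0,1)$ and $0\le t\le t'\le1$, define
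\[
A_\lambda(Q,Q'):=\int(dQ)^{1-\lambda}(dQ')^{\lambda},\qquad
I_\lambda(t,t'):=\min_{Q\in\cK_t^-,\ Q'\in\cK_{t'}^+}\{1-A_\lambda(Q,Q')\}.
\]
The quantity $I_\lambda(t,t')$ lies in $[0,1]$, vanishes when $t=t'$, does not decrease when $[t,t']$ is enlarged, and is concave in $\lambda$.

\begin{lemma}\label{lem:hull}
(a) $\cK_t^-\cap\cK_t^+=\cK_t$. (b) If $t\le t'$, $Q\in\cK_t^-$ and $Q'\in\cK_{t'}^+$, then there are $\tilde Q\in\cK_t$ and $\tilde Q'\in\cK_{t'}$ with $A_\lambda(\tilde Q,\tilde Q')\ge A_\lambda(Q,Q')$ for all $\lambda$. For fixed $Q$ and $Q'$, they can be chosen as Borel functions of $(t,t')$.
\end{lemma}

The next lemma is a form of the mixing device familiar from impossibility results such as those of Robins and Ritov (1997) and Barber (2020).

\begin{lemma}\label{lem:mix}
Let $\theta\in\Theta$, and let $\bar P$ have a covariate density $g\ge g_0$ and conditional distributions $\bar Q_x\in\cK_{\theta(x)}$. Then every event $E$ satisfies $\bar P^n(E)\ge\inf\{P^n(E):P\in\cM,\ \theta_P=\theta\}$.
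\end{lemma}

\subsection{Matched scores}

The following statement adapts the tests between convex sets of Le Cam (1973) and Birg\'e (1983), in the variational form used by Goldenshluger et al.\ (2015).

\begin{lemma}\label{lem:score}
Let $t\le t'$, $\lambda\in(0,1)$ and $m\ge1$, and put $\iota:=(1-1/m)I_\lambda(t,t')$. There are bounded continuous functions $\phi^-$ and $\phi^+$ on $\mathcal{Y}$ such that
\[
Qe^{\phi^-}\le1\ \text{ on }\cK_t^-,\qquad Qe^{\phi^+}\le1\ \text{ on }\cK_{t'}^+,\qquad (1-\lambda)\phi^-+\lambda\phi^+\equiv\iota .
\]
\end{lemma}

\subsection{The test and its inversion}

For positive integers $j$, $k$ and $m$, a \emph{contrast} of order $(j,k,m)$ consists of:
\begin{enumerate}[(i)]
\item a number $\lambda\in\{1/(m+1),\ldots,m/(m+1)\}$;
\item a nonempty union $S$ of dyadic cubes of side $2^{-j}$, contained in a cubic block of $m^d$ such cubes in $[0,1]^d$;
\item functions $0\le\underline f\le\overline f\le1$ on $S$, of the following form on each of these cubes. The function $\underline f$ is a polynomial of degree at most $m$, rounded up to $2^{-k}\mathbb{Z}$, whose coefficients lie in $2^{-k}\mathbb{Z}$ when the cube is rescaled to $[0,1]^d$. The difference $\overline f-\underline f$ is a constant in $2^{-k}\{1,\ldots,m\}$.
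\end{enumerate}
For $x\in S$, let $\phi^\pm(x,\cdot)$ and $\iota(x)$ be given by Lemma~\ref{lem:score} with $(t,t')=(\underline f(x),\overline f(x))$. Set them to zero for $x\notin S$.

A function $\theta$ lies \emph{below} the contrast if $\underline f-m2^{-k}\le\theta\le\underline f$ on $S$, and \emph{above} it if $\overline f\le\theta\le\overline f+m2^{-k}$ on $S$. In both cases, each polynomial is within $(2m+1)2^{-k}$ of $\theta$ on its cube. By equivalence of norms on polynomials, this leaves a bounded number of choices for its coefficients. Hence any $\theta$ lies below or above at most $2^{jd}N_m$ contrasts of order $(j,k,m)$, where $N_m$ depends only on $m$ and $d$. Define
\[
\tau_{j,k,m}:=\log\{2^{jd}N_m\,j(j+1)\,k(k+1)\,m(m+1)/\alpha\}.
\]
We reject $H_0:\theta_P=\theta$ if
\begin{equation}\label{eq:test}
\begin{aligned}
&\textstyle\sum_{i=1}^n\phi^-(X_i,Y_i)\ge\tau_{j,k,m}\ \text{ for a contrast that $\theta$ lies below, or}\\
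&\textstyle\sum_{i=1}^n\phi^+(X_i,Y_i)\ge\tau_{j,k,m}\ \text{ for a contrast that $\theta$ lies above.}
\end{aligned}
\end{equation}
This is a restricted score test in the sense that it examines the sample means of a countable class of scores, each with nonpositive mean under the null. The scores need not be derivatives of a loss, and the test is defined even when no loss exists. It does not involve $s$, $L$ or $g_0$. The \emph{score band} is the pointwise envelope of the functions in $\Theta$ that are not rejected.

\section{Properties of the restricted score test}\label{sec:properties}

\subsection{Parameters for which inference is possible}

\begin{theorem}\label{thm:char}
The following statements are equivalent.
\begin{enumerate}[(a)]
\item $T$ is a linear risk minimizer.
\item Every level set of $T$ is convex.
\item $W_n\to0$.
\item For every $t$, there is a sequence of tests whose rejection probability has limit superior at most $\alpha$ at each $P\in\cM$ with $\theta_P\equiv t$, and limit inferior at least $1/2$ at each $P\in\cM$ for which $\theta_P$ is a constant other than $t$.
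\end{enumerate}
If they fail, there is a value $t$ with the following property. Whenever a sequence of tests has limiting power at least $\pi$ at each constant alternative, its rejection probability has limit superior at least $\pi$ at some fixed $P\in\cM$ with $\theta_P\equiv t$ and $X$ uniform.
\end{theorem}

The equivalence of (a) and (b) is a version of the characterization of Lambert et al.\ (2008) and Steinwart et al.\ (2014). We include a proof because our assumptions differ from theirs. The new content is the equivalence with (c) and (d). Statement (d) asks only for the pointwise asymptotic calibration considered by Hudson et al. Thus, outside the class of linear risk minimizers, there is a constant null for which every consistent test has type I error tending to one along a subsequence, at a single distribution.

\subsection{Width of the confidence band}

The rate is governed by the separation function
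\[
\eta(\Delta):=\inf_{0\le t\le1-\Delta}I_{1/2}(t,t+\Delta).
\]
For a linear risk minimizer, $\eta(\Delta)$ is the smallest value of $1-A_{1/2}(Q,Q')$ over pairs with $T(Q')-T(Q)\ge\Delta$, so it inverts the Hellinger modulus. Define
\[
\Delta_0:=\sup\{\Delta\in[0,1]:\eta(\Delta)=0\},\qquad
\Delta_n:=\sup\{\Delta\in(0,1]:n\Delta^{d/s}\eta(\Delta)\le\log(2/\Delta)\}.
\]
When $s\le1$, put $b_\Delta(x):=(\Delta/2-L|x|^s)_+$ and define
\begin{align*}
J(\Delta)&:=\inf_{\Delta/2\le t\le1-\Delta/2}\ \sup_{0<\lambda<1}\ \int_{\mathbb{R}^d}I_\lambda\{t-b_\Delta(x),\,t+b_\Delta(x)\}\,dx,\\
\Delta_n^*&:=\sup\{\Delta\in(0,1]:ng_0J(\Delta)\le(d/s)\log(1/\Delta)\}.
\end{align*}
The next theorem is our main result. Its bounds on the width of the score band hold with probability tending to one, uniformly over $\cM$.

\begin{theorem}\label{thm:width}
For any distribution of $X$ and any conditional distributions in $\cQ$, the probability that \eqref{eq:test} rejects $\theta_P$ at some sample size is at most $\alpha$. In particular, the score band is honest. Moreover:
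\begin{enumerate}[(a)]
\item $W_n\to\Delta_0$, and for each $\epsilon>0$ the score band has width at most $\Delta_0+\epsilon$.
\item There are constants $c,C>0$, which do not depend on $T$ or $\cQ$, such that $c\Delta_n\le W_n\le C\Delta_n$ for all large $n$ and the score band has width at most $C\Delta_n$.
\item If $s\le1$ and $T$ is a linear risk minimizer, then
\[
W_n/\Delta_n^*\longrightarrow1,
\]
and for each $\epsilon>0$ the score band has width at most $(1+\epsilon)\Delta_n^*$.
\end{enumerate}
\end{theorem}

Since $\Delta_0=0$ exactly for linear risk minimizers, parts (a) and (c) together show that, for $s\le1$, the score band is asymptotically minimax with constant one for \emph{every} continuous functional. Substituting the Gaussian expression $2\lambda(1-\lambda)b^2/\sigma^2$ for $I_\lambda(t-b,t+b)$ gives the constant of Korostelev (1993) for the half-width.

If $\eta(\Delta)\asymp\Delta^q$, part (b) gives $W_n\asymp(\log n/n)^{s/(qs+d)}$. We verify in the Supplementary Material that $q=p/(p-1)$ in Example 1 and $q=2\gamma$ in Example 2. In Example 3, the fair Bernoulli distribution has variance $1/4$ and is a mixture of point masses. The minimax width therefore tends to $1/4$, the length of the entire parameter range. In Example 4, smoothness of the effect curve alone permits inference on the risk difference and the risk ratio, but not on the odds ratio.

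\subsection{Extension to models with smooth nuisance functions}

When $\Delta_0>0$, further assumptions are needed, and the same geometry tells which smoothness assumptions suffice. Let $\Gamma$ be a continuous map from $\cQ$ to a Euclidean space. Let $W_n^\Gamma$ be the minimax width over the submodel of $\cM$ in which each coordinate $u$ of $x\mapsto\Gamma(Q_x)$ satisfies $[u]_s\le L$. Write $\cK_{t,z}$ for the closed convex hull of $\{T=t,\ \Gamma=z\}$.

\begin{theorem}\label{thm:nuis}
$W_n^\Gamma\to\Delta_\Gamma:=\sup\{|t-t'|:\cK_{t,z}\cap\cK_{t',z'}\ne\emptyset\text{ for some }z,z'\}$.
\end{theorem}

In particular, the width vanishes if $(T,\Gamma)$ has convex level sets. For the variance, it suffices to assume that the mean is also smooth. For the risk difference in an observational study, it suffices to add smoothness of either the propensity score or the response probability of the untreated.

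\section{Implementation for regular risk minimizers}\label{sec:implementation}

The scores in \eqref{eq:test} solve convex optimization problems and are tailored to the least favorable part of $\cQ$. When $T$ minimizes a convex loss, we can instead use the derivative of the loss, as Hudson et al.\ do. Let $V:[0,1]\times\mathcal{Y}\to[-1,1]$ be this derivative. We fix $Q_*\in\cQ$ with $t_*:=T(Q_*)\in(0,1)$ and consider three conditions.
\begin{enumerate}[(R1)]
\item $V$ is measurable and nondecreasing in its first argument, and $QV(T(Q),\cdot)=0$ for all $Q\in\cQ$.
\item As $Q\to Q_*$ in $\cQ$ and $u\to0$, we have $u^{-1}QV(T(Q)+u,\cdot)\to c_*>0$ and $Q\{V(T(Q),\cdot)^2\}\to v_*>0$.
\item $V(t_*,\cdot)$ is an $L_2(Q_*)$ limit of bounded functions $U$ such that $(1+aU)Q_*\in\cQ$ for all small $|a|$.
\end{enumerate}
Under these conditions, $\sigma_*^2:=v_*/c_*^2$ is the usual efficiency bound for $T$ at $Q_*$. They hold for the mean at any nondegenerate $Q_*$ when $\cQ$ is the set of all distributions on $[0,1]$.

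The estimated derivative of the risk in direction $h$ is $\dot R_{n,\theta}(h):=n^{-1}\sum_ih(X_i)V(\theta(X_i),Y_i)$. For $n\ge16$, put $m_n:=\lceil\log\log n\rceil$ and
\[
\mathcal{A}_n:=\{0\}\cup\{\pm e^{-k/m_n}:k=1,\ldots,\lceil m_n\log n\rceil\}.
\]
Let $\mathcal{H}_j$ be the class of directions that vanish outside one block of $m_n^d$ dyadic cubes of side $2^{-j}$ and take a constant value in $\mathcal{A}_n$ on each cube. With $\psi(a):=-|a|-\log(1-|a|)$, we reject $H_0:\theta_P=\theta$ if
\begin{equation}\label{eq:rao}
n\dot R_{n,\theta}(h)-\sum_{i=1}^n\psi(h(X_i))V(\theta(X_i),Y_i)^2\ \ge\ \tau_j:=\log\big(2^{jd}|\mathcal{A}_n|^{m_n^d}\alpha^{-1}\log_2n\big)
\end{equation}
for some $1\le j\le\log_2n$ and $h\in\mathcal{H}_j$. Because $\psi(a)\sim a^2/2$ near zero, the maximum of the left side over a block is close to half of Rao's statistic for that block. The correction $\psi$ comes from an inequality of Fan et al.\ (2015).

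To state the efficiency bound, fix an interior point $x_*$ of $\cO$, a number $g_*\ge g_0$ and a metric for the weak topology. Let $\cM_\delta$ be the set of $P\in\cM$ for which $g(x)$ and $Q_x$ are within $\delta$ of $g_*$ and $Q_*$ whenever $|x-x_*|\le2\delta$. Let $w_\delta$ denote the supremum of the lengths of a band over $|x-x_*|\le\delta$. Define the optimal recovery constant $\kappa:=\sup\{u(0):[u]_s\le1,\ \int_{\mathbb{R}^d}u^2\le1\}$ (see Donoho, 1994), and put
\[
\rho_n:=2\kappa L^{d/(2s+d)}\left(\frac{2d}{2s+d}\,\frac{\sigma_*^2\log n}{ng_*}\right)^{s/(2s+d)}.
\]

\begin{theorem}\label{thm:eff}
Under (R1), the test \eqref{eq:rao} has level $\alpha$ for every $n\ge16$ and every distribution of $X$. Let $s$, $L$ and $\epsilon\in(0,1)$ be arbitrary.
\begin{enumerate}[(a)]
\item Under (R1) and (R2), there is $\delta>0$ such that the band obtained by inverting \eqref{eq:rao} over $\Theta$ satisfies
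\[
\inf_{P\in\cM_\delta}P^n\{w_\delta\le(1+\epsilon)\rho_n\}\longrightarrow1.
\]
\item Under (R1)--(R3), for all small $\delta>0$, every honest band satisfies
\[
\liminf_{n\to\infty}\ \sup_{P\in\cM_\delta}P^n\{w_\delta\ge(1-\epsilon)\rho_n\}\ge1-\alpha .
\]
\end{enumerate}
\end{theorem}

The band thus adapts to the local variance, the local curvature of the risk and the covariate density, with the best possible constant. It uses neither a bandwidth nor a kernel matched to $s$.

\section{Discussion}\label{sec:disc}

For continuous conditional functionals on compact convex models, risk minimization marks the exact boundary of inference without nuisance assumptions. Within that boundary, inverting a score test loses nothing in rate. It also loses nothing in the constant when $s\le1$ or the functional is regular.

The band still requires a smoothness class, as is unavoidable for honest inference (Low, 1997). Our tests do not depend on that class, however, so bands for many values of $(s,L)$ can be displayed together. On a single event of probability at least $1-\alpha$, every band whose class contains $\theta_P$ covers it.

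We have not found the exact constant for irregular functionals when $s>1$. We also do not provide an efficient algorithm for inverting \eqref{eq:test}. Finally, our results concern real-valued functionals of a conditional distribution, and we have not treated parameters defined through a global structure, such as a component of a partially additive model.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? \emph{Electron. J. Stat.} 14.

Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65.

Casgrain, P., Larsson, M. and Ziegel, J. (2024). Sequential testing for elicitable functionals via supermartingales. \emph{Bernoulli} 30.

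Davies, P. L., Kovac, A. and Meise, M. (2009). Nonparametric regression, confidence regions and regularization. \emph{Ann. Statist.} 37.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. \emph{Ann. Statist.} 22.

Dimitriadis, T., Fissler, T. and Ziegel, J. (2024). Characterizing M-estimators. \emph{Biometrika} 111.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. \emph{Probab. Theory Related Fields} 99.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19.

D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. \emph{Bernoulli} 9.

D\"umbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29.

Fan, X., Grama, I. and Liu, Q. (2015). Exponential inequalities for martingales with applications. \emph{Electron. J. Probab.} 20.

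Ga\"iffas, S. (2007). Sharp estimation in sup norm with random design. \emph{Statist. Probab. Lett.} 77.

Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015). Hypothesis testing by convex optimization. \emph{Electron. J. Stat.} 9.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Hudson, A., Carone, M. and Shojaie, A. (2021). Inference on function-valued parameters using a restricted score test. arXiv:2105.06646.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. \emph{Ann. Statist.} 52.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. \emph{Theory Probab. Appl.} 38.

Lambert, N., Pennock, D. M. and Shoham, Y. (2008). Eliciting properties of probability distributions. \emph{Proc. ACM Conference on Electronic Commerce}.

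Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1.

Low, M. G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25.

Osband, K. H. (1985). \emph{Providing Incentives for Better Cost Forecasting}. PhD thesis, University of California, Berkeley.

Osom, A., Shojaie, A. and Hudson, A. (2026). A general nonparametric framework for testing hypotheses about function-valued parameters. arXiv:2604.20045.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16.

Rohde, A. (2008). Adaptive goodness-of-fit tests based on signed ranks. \emph{Ann. Statist.} 36.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48.

Shannon, C. E., Gallager, R. G. and Berlekamp, E. R. (1967). Lower bounds to error probability for coding on discrete memoryless channels, I. \emph{Inform. Control} 10.

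Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8.

Steinwart, I., Pasin, C., Williamson, R. and Zhang, S. (2014). Elicitation and identification of properties. \emph{Proc. Conference on Learning Theory}.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10.
\par}

\newpage
\section*{Supplementary material}

\subsection*{PART I: Additional technical details}

We use three standard facts.
\begin{enumerate}[(S1)]
\item The closed convex hull of a compact subset of $\cQ$ is the set of barycenters of probability measures on that subset. It follows that $\{(t,Q):Q\in\cK_t\}$ is compact.
\item A continuous map between compact metric spaces has a Borel right inverse on its range.
\item If a function is convex and lower semicontinuous in one variable, and concave and upper semicontinuous in the other, and one of the two convex domains is compact, then the infimum and supremum can be exchanged (Sion, 1958).
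\end{enumerate}
We also use two properties of a nonnegative concave function $F$ on $(0,1)$:
\begin{equation}\label{eq:concave}
\sup F\le2F(1/2),\qquad \max_{1\le i\le m}F\Big(\frac{i}{m+1}\Big)\ge\Big(1-\frac2{m+1}\Big)\sup F .
\end{equation}
Both follow from $F(\lambda')\ge F(\lambda)(1-\lambda')/(1-\lambda)$ for $\lambda\le\lambda'$, and its mirror image.

\begin{result}\label{res:holder}
(a) If $[u]_s\le2L$ on a cube $B$ of side $\beta$, then $u$ is within $C\beta^s$ of a polynomial of degree $r$ on $B$, and
\[
|u(x)-u(x')|\le C\big(\max_B|u|+\beta^s\big)(|x-x'|/\beta)^{s\wedge1}\qquad(x,x'\in B).
\]
(b) The constant $\kappa$ is finite, and it is unchanged if $u$ is required to have compact support.
\end{result}

\noindent\textbf{Proof of Result 1.}\\
Part (a) follows from Taylor's theorem, applied to $u$ and, for $s>1$, to its gradient, together with equivalence of norms on polynomials. The same argument on unit cubes shows that $[u]_s\le1$ and $\int u^2\le1$ bound all derivatives of order at most $r$. Thus $\kappa<\infty$. Let $\chi$ be a smooth compactly supported function with $0\le\chi\le1=\chi(0)$. By the Leibniz rule, $[u\,\chi(\cdot/R)]_s\le1+O(R^{-(s-r)})$ as $R\to\infty$, which gives (b).

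\medskip
The next result is a converse to the Chernoff bound that needs no regularity of the likelihood ratios. The tilting argument goes back to Shannon et al.\ (1967).

\begin{result}\label{res:windows}
Let $B_1,\ldots,B_M$ be disjoint subsets of $[0,1]^d$, where $M=M_n\to\infty$. Suppose that the distributions $P_\omega$, $\omega\in\{0,1\}^M$, share a covariate density equal to $g_1$ on these sets. Suppose that their conditional distribution is $Q_x^{\omega_l}$ on $B_l$ and does not depend on $\omega$ elsewhere. If, for some fixed $\epsilon>0$,
\[
\max_l\ \sup_\lambda\ ng_1\int_{B_l}\{1-A_\lambda(Q_x^0,Q_x^1)\}\,dx\le(1-\epsilon)\log M,
\]
then $\min_\omega P_\omega^n(\hat\omega=\omega)\to0$ for every sequence of estimators $\hat\omega$.
\end{result}

\noindent\textbf{Proof of Result 2.}\\
Fix a small $\xi>0$. It suffices to treat a Poisson sample size with mean $(1+\xi)n$, since this exceeds $n$ with probability tending to one. The data in different sets $B_l$ are then independent. Those in $B_l$ form a Poisson process with law $\mathbb{P}_0$ or $\mathbb{P}_1$, whose intensities $\mu_0$ and $\mu_1$ have equal total mass. Put $\mu_\lambda:=\mu_0^{1-\lambda}\mu_1^\lambda$ and
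\[
D(\lambda):=\int\{(1-\lambda)\,d\mu_0+\lambda\,d\mu_1-d\mu_\lambda\}\le(1+\xi)(1-\epsilon)\log M.
\]
Then $\mathbb{P}_0^{1-\lambda}\mathbb{P}_1^\lambda=e^{-D(\lambda)}\mathbb{P}_\lambda$, where $\mathbb{P}_\lambda$ is the Poisson law with intensity $\mu_\lambda$.

Let $\lambda$ maximize $D$ over $[\xi,1-\xi]$, and write $z:=\log(d\mu_1/d\mu_0)$. Under $\mathbb{P}_\lambda$, the log likelihood ratio $\Lambda$ has mean $-D'(\lambda)$ and variance $\int z^2d\mu_\lambda$. This variance is at most $C_\xi D(\lambda)$, because $z^2e^{\lambda z}\le C_\xi(1-\lambda+\lambda e^z-e^{\lambda z})$ for all real $z$. By Jensen's inequality,
\begin{align*}
\int d\mathbb{P}_0\wedge d\mathbb{P}_1&=e^{-D(\lambda)}\,\mathbb{E}_\lambda\exp[-\max\{\lambda\Lambda,-(1-\lambda)\Lambda\}]\\
&\ge\exp\Big[-D(\lambda)-\max\{-\lambda D'(\lambda),(1-\lambda)D'(\lambda)\}-\sqrt{C_\xi D(\lambda)}\Big].
\end{align*}
The maximum in the last line is zero if $\xi<\lambda<1-\xi$. If $\lambda=\xi$, concavity and nonnegativity of $D$ give $0\le-D'(\xi)\le D(\xi)/(1-\xi)$, so the maximum is at most $2\xi D(\xi)$. The case $\lambda=1-\xi$ is symmetric.

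For small $\xi$ and large $n$, the Bayes error for each $\omega_l$ is therefore at least $M^{-1+\epsilon/2}$. Under the uniform prior the posterior factorizes. Hence the probability of recovering $\omega$ is at most $(1-M^{-1+\epsilon/2})^M\to0$.

\medskip
\noindent\textbf{Separation functions in Examples 1 and 2}\\
Write $H^2:=\int(\sqrt q-\sqrt{q'})^2=2\{1-A_{1/2}(Q,Q')\}$ for densities $q$ and $q'$. In Example 1, H\"older's inequality gives
\[
|T(Q)-T(Q')|\le\int|y|\,(\sqrt q+\sqrt{q'})^{2/p}\,|\sqrt q-\sqrt{q'}|^{2-2/p}\le4^{1/p}H^{2(p-1)/p}.
\]
This order is attained by a point mass at zero and the distribution that moves mass $a$ from zero to $a^{-1/p}$.

In Example 2, medians $t$ and $t+\Delta$ force the probabilities of $[0,t+\Delta)$ to differ by at least $\Delta^\gamma/2$, so $H\ge\Delta^\gamma/2$. Conversely, start from the density proportional to $|y-1/2|^{\gamma-1}$ and multiply it by $1+a\,\mathrm{sign}(y-1/2)$, with $0<a\le1/2$. Both densities belong to $\cQ$, their medians differ by an amount of order $a^{1/\gamma}$, and $H\le a$.

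\subsection*{PART II: Proofs of lemmas and theorems}

By the weighted inequality of arithmetic and geometric means,
\begin{equation}\label{eq:var}
A_\lambda(Q,Q')=\inf_v\big\{(1-\lambda)Qe^{\lambda v}+\lambda Q'e^{-(1-\lambda)v}\big\},
\end{equation}
where $v$ ranges over bounded continuous functions. Equality is approached by truncating $\log(dQ'/dQ)$ and approximating it in $L_1(Q+Q')$. Thus $A_\lambda$ is concave and upper semicontinuous in $(Q,Q')$, and the minimum defining $I_\lambda$ is attained.

\medskip
\noindent\textbf{Proof of Lemma 1.}\\
For (a), one inclusion is immediate. Suppose that $Q\in\cQ\setminus\cK_t$, and that $T(Q)>t$, the other case being symmetric. By separation, there are a bounded continuous $v$ and a number $c$ with $Qv>c\ge\sup_{Q'\in\cK_t}Q'v$. The set $\{Q'\in\cQ:Q'v>c\}$ is connected, contains $Q$ and misses $\{T=t\}$. Hence $T>t$ on it. It follows that $\cK_t^-\subset\{Q':Q'v\le c\}$, so $Q\notin\cK_t^-$.

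For (b), the segment $[Q,Q']$ is covered by the closed sets $\cK_t^-$ and $\cK_t^+$ and meets both. By (a), it contains a point $\tilde Q\in\cK_t$. In the same way, $[\tilde Q,Q']$ contains a point $\tilde Q'\in\cK_{t'}$. The affinity is concave and attains its maximum of one on the diagonal, so $A_\lambda(\tilde Q,\tilde Q')\ge A_\lambda(\tilde Q,Q')\ge A_\lambda(Q,Q')$. By (S1), the quadruples $(t,t',\tilde Q,\tilde Q')$ with $\tilde Q\in\cK_t$ preceding $\tilde Q'\in\cK_{t'}$ on the segment form a compact set. Now (S2) gives a Borel choice.

\medskip
\noindent\textbf{Proof of Lemma 2.}\\
By (S1) and (S2), $\bar Q_x$ is the barycenter of a measure $\nu_x$ on $\{T=\theta(x)\}$ that is Borel in $x$. There is thus a Borel map $(x,u)\mapsto Q(x,u)\in\{T=\theta(x)\}$ such that $Q(x,U)$ has law $\nu_x$ when $U$ is uniform on $[0,1]$.

Partition $[0,1]^d$ into small cubes, draw an independent uniform variable $U_B$ for each cube $B$, and put $Q_x:=Q(x,U_B)$ for $x\in B$. Together with $g$, this defines a random $P\in\cM$ with $\theta_P=\theta$. The average of $P^n$ agrees with $\bar P^n$ on the event that the $X_i$ lie in distinct cubes. For fixed $n$, the probability of this event tends to one as the partition is refined.

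\medskip
\noindent\textbf{Proof of Lemma 3.}\\
If $\iota=0$, take $\phi^\pm=0$. Otherwise, \eqref{eq:var} and (S3) give a function $v$ with $(1-\lambda)a+\lambda b\le1-\iota$, where
\[
a:=\max_{Q\in\cK_t^-}Qe^{\lambda v},\qquad b:=\max_{Q\in\cK_{t'}^+}Qe^{-(1-\lambda)v}.
\]
Adding a suitable constant to $v$ makes both maxima equal to $a^{1-\lambda}b^\lambda\le1-\iota\le e^{-\iota}$. Take $\phi^-:=\lambda v+\iota$ and $\phi^+:=-(1-\lambda)v+\iota$.

\medskip
\noindent\textbf{Proof of Theorem 1.}\\
\emph{(a) implies (b).} A common minimizer of $R_Q$ and $R_{Q'}$ minimizes each of their convex combinations.

\emph{(b) implies (a).} A continuous function on an interval whose level sets are intervals is monotone. So $T$ is monotone along segments, and its strict and weak sublevel and superlevel sets are convex. Choose $Q^0$ and $Q^1$ with $T(Q^0)=0$ and $T(Q^1)=1$, and put $Q^u:=(1-u)Q^0+uQ^1$. By compactness, there is a Borel function $e:(0,1)\to(0,1/2]$ with countably many values such that
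\[
G_t(u,Q):=T\{(1-e(t))Q^u+e(t)Q\}
\]
satisfies $G_t(0,Q)<t<G_t(1,Q)$ for all $Q\in\cQ$. In particular, $G_t$ is nondecreasing in $u$. Define
\begin{align*}
a_t(Q)&:=\min\{u:G_t(u,Q)\ge t\},& u_t&:=\min\{u:T(Q^u)\ge t\},\\
a_t'(Q)&:=\max\{u:G_t(u,Q)\le t\},& u_t'&:=\max\{u:T(Q^u)\le t\}.
\end{align*}
The set $\{(u,Q):u\ge a_t(Q)\}=\{G_t\ge t\}$ is closed and convex, and its complement in $[0,1]\times\cQ$ is convex. Hence $a_t$ is affine and lower semicontinuous. Likewise, $a_t'$ is affine and upper semicontinuous. A monotone function is flat at only countably many levels. So, for each $Q$, we have $a_t(Q)=a_t'(Q)$ and $u_t=u_t'$ for all but countably many $t$. Define
\[
R_Q(\vartheta):=\int_0^\vartheta\{a_t(Q)-u_t\}\,dt=\int_0^\vartheta\{a_t'(Q)-u_t'\}\,dt.
\]
This is affine in $Q$ and $1$-Lipschitz in $\vartheta$. Fatou's lemma, applied to both expressions, shows that it is continuous in $Q$.

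Suppose that $T(Q)>t$. For small $c>0$, the distribution $Q':=(1-c)Q+cQ^0$ has $T(Q')\ge t$, so convexity of $\{T\ge t\}$ gives $a_t(Q')\le u_t$. On the other hand, $a_t(Q^0)=u_t/\{1-e(t)\}>u_t$. Since $a_t$ is affine, $a_t(Q)<u_t$. Symmetrically, $T(Q)<t$ implies $a_t'(Q)>u_t'$. Thus $R_Q$ decreases strictly up to $T(Q)$ and increases strictly afterwards.

\emph{(b) implies (c).} Under (b), $\cK_t^-=\{T\le t\}$ and $\cK_t^+=\{T\ge t\}$. For $\Delta>0$, the number $\eta(\Delta)$ is then the minimum of a positive lower semicontinuous function on the compact set $\{(Q,Q'):T(Q')-T(Q)\ge\Delta\}$. So $\Delta_0=0$, and we apply Theorem~\ref{thm:width}(a), whose proof does not use the present theorem.

\emph{(c) implies (d).} Take honest bands whose width is at most $W_n+1/n$ with probability at least $1-\alpha$, and reject when the band misses $t$ at the center of $\cO$. The size is at most $\alpha$. The power at each constant alternative is eventually at least $1-2\alpha>1/2$.

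\emph{(d) implies (b).} It suffices to prove the last assertion of the theorem when (b) fails. There is then a segment $(Q^u)_{0\le u\le1}$ on which $T$ equals some $t$ at both ends and nowhere in between. Say $T>t$ in between. Choose values $t_k$ attained on the segment and decreasing strictly to $t$. Let $a_k$ and $b_k$ be the smallest and largest $u$ with $T(Q^u)=t_k$. Then $a_k\downarrow0$ and $b_k\uparrow1$.

Let $\mathcal{F}$ be the set of measurable $f:[0,1]^d\to[0,1]$, which is compact and metrizable in the weak topology of $L_2$. Let $P_f$ have uniform covariates and conditional distributions $Q^{f(x)}$, and let $\pi_n(f)$ be the rejection probability under $P_f$. This is a finite sum of integrals of bounded functions against tensor products of $f$ and $1-f$, so $\pi_n$ is continuous on $\mathcal{F}$.

Let $\mathcal{F}_k$ consist of the functions with values in $\{a_k,b_k\}$. For $f\in\mathcal{F}_k$ we have $\theta_{P_f}\equiv t_k$, and so $\liminf_n\pi_n(f)\ge\pi$. Each member of $\mathcal{F}_k$ takes values in $[a_{k+1},b_{k+1}]$, and is therefore a weak limit of members of $\mathcal{F}_{k+1}$.

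We now use a nested neighborhood argument, in the spirit of Dembo and Peres (1994). Start from any $f_1\in\mathcal{F}_1$, with $\mathcal{U}_0:=\mathcal{F}$ and $n_0:=0$. Given $f_k$ in the interior of $\mathcal{U}_{k-1}$, choose $n_k>n_{k-1}$ with $\pi_{n_k}(f_k)>\pi-1/k$. Choose a closed neighborhood $\mathcal{U}_k\subset\mathcal{U}_{k-1}$ of $f_k$ on which
\[
\pi_{n_k}(f)\ge\pi-1/k\qquad\text{and}\qquad\int ff_k\ge\int f_k^2-1/k .
\]
Then choose $f_{k+1}\in\mathcal{F}_{k+1}$ in the interior of $\mathcal{U}_k$.

Let $f$ be the weak limit of a subsequence of $(f_k)$. It lies in every $\mathcal{U}_k$. Along the subsequence, the second inequality gives $\int f^2\ge\limsup\int f_k^2$, so the convergence is strong. Since $f_k(1-f_k)\to0$ uniformly, $f$ has a version with values in $\{0,1\}$. Thus $\theta_{P_f}\equiv t$, while $\limsup_n\pi_n(f)\ge\pi$.

\medskip
\noindent\textbf{Proof of Theorem 2.}\\
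Constants in this proof may depend on $(s,L,d,g_0,\alpha,\cO)$, but not on $T$ or $\cQ$.

\emph{Step 1: validity and pairing.} If $\theta_P$ lies below a contrast, then $Q_x\in\cK^-_{\underline f(x)}$ on $S$. Hence $\exp\sum_{i\le n}\phi^-(X_i,Y_i)$ is a nonnegative supermartingale starting at one. By Ville's inequality, it ever reaches $e^{\tau_{j,k,m}}$ with probability at most $e^{-\tau_{j,k,m}}$. The same holds for contrasts that $\theta_P$ lies above, and these probabilities sum to at most $\alpha$.

The identity in Lemma~\ref{lem:score} has the following consequence. If $\theta$ lies below and $\theta'$ lies above the same contrast, and
\begin{equation}\label{eq:pair}
\sum_{i=1}^n\iota(X_i)\ge\tau_{j,k,m},
\end{equation}
then at least one of them is rejected.

Let $E_{j,\xi}$ be the event that each dyadic cube of side $2^{-j}$ contains at least $(1-\xi)ng_02^{-jd}$ of the $X_i$. By the binomial Chernoff bound,
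\begin{equation}\label{eq:design}
P^n(E_{j,\xi}^c)\le2^{jd}\exp(-\xi^2ng_02^{-jd}/2).
\end{equation}

\emph{Step 2: upper bounds in (a) and (b).} We claim that for each $\epsilon\in(0,1]$ there is $C_\epsilon$ such that, if $\Delta=\Delta(n)\le1$ satisfies
\begin{equation}\label{eq:crit}
n\Delta^{d/s}\eta(\Delta)\ge C_\epsilon\log(2/\Delta),
\end{equation}
then the score band has width at most $(1+\epsilon)\Delta$ with probability tending to one.

Fix a small $\xi>0$ and an odd $m\ge\max(s,2/\xi)$. Choose $j$ with $2^{-j}\in(c_\xi\Delta^{1/s}/2,\,c_\xi\Delta^{1/s}]$, where $c_\xi\le1/m$ is a small constant. Let $\theta,\theta'\in\Theta$ have $D:=\max_{\cO}|\theta'-\theta|>(1+\epsilon)\Delta$. We may assume that $\theta'-\theta=D$ at some point of $\cO$. Apply Result~\ref{res:holder}(a) on a subcube of $\cO$ that contains this point and has side of order $D^{1/s}$. This gives a dyadic cube $S\subset\cO$ of side $2^{-j}$ on which $(1-\xi)D\le\theta'-\theta\le D$.

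Choose $k$ with $2^{-k}\in(\xi D/2,\xi D]$. On $S$, the function $\theta$ is within $\xi D$ of a polynomial of degree $r$. Rounding its coefficients and raising its constant term produces an admissible $\underline f$ with $\theta\le\underline f\le\theta+C\xi D$. Let $\overline f-\underline f$ be the largest multiple of $2^{-k}$ not exceeding $(1-\xi-C\xi)D$. For small $\xi$, we have
\[
\theta\le\underline f\le\overline f\le\theta',\qquad \overline f-\underline f\ge\Delta,\qquad \theta'-\theta\le m2^{-k}\qquad\text{on }S.
\]
With $\lambda=1/2$, this is a contrast that $\theta$ lies below and $\theta'$ lies above. Its threshold is at most $C_\xi\log(2/\Delta)$. On $E_{j,1/2}$, we have $\sum_i\iota(X_i)\ge c_\xi'n\Delta^{d/s}\eta(\Delta)$. So \eqref{eq:pair} holds if $C_\epsilon$ is large. Since $\eta\le1$, condition \eqref{eq:crit} forces $n\Delta^{d/s}\to\infty$ and, for large $C_\epsilon$, makes \eqref{eq:design} tend to zero. This proves the claim.

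Any fixed $\Delta\in(\Delta_0,1]$ eventually satisfies \eqref{eq:crit}. By monotonicity of $\eta$, so does a large multiple of $\Delta_n$, unless it exceeds one. Since the band always has width at most one, the upper bounds in (a) and (b) follow.

\emph{Step 3: lower bounds in (a) and (b).} Let $\Delta<\Delta'<\Delta_0$. Take intervals of length $\Delta'$ along which $I_{1/2}$ tends to zero. Along a subsequence they contain a fixed interval $[t,t+\Delta]$, so $I_{1/2}(t,t+\Delta)=0$. Hence there is $Q\in\cK_t^-\cap\cK_{t+\Delta}^+$, and Lemma~\ref{lem:hull}(a) gives $Q\in\cK_t\cap\cK_{t+\Delta}$.

Suppose that $W_n<\Delta$, and take an honest band that witnesses this. Let $X$ be uniform and $Y\sim Q$ be independent of $X$. By Lemma~\ref{lem:mix}, with probability at least $1-2\alpha$ the band has width less than $\Delta$ and contains $t$. The same is true with $t+\Delta$ in place of $t$. These events are disjoint, which contradicts $\alpha<1/4$. So $W_n\ge\Delta_0$, proving (a). Since $\Delta_n\to\Delta_0$, this also proves (b) when $\Delta_0>0$.

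Now let $\Delta_0=0$, and put $\Delta:=c\Delta_n$ with $c<1/2$. Choose $t$ and $(Q,Q')\in\cK_t^-\times\cK_{t+\Delta}^+$ with $1-A_{1/2}(Q,Q')\le2\eta(\Delta)$. Place $M\asymp\Delta^{-d/s}$ well separated balls $B_l$ of radius $C\Delta^{1/s}$ in $\cO$. On each, take a smooth bump $b_l$ with values in $[0,\Delta]$ that equals $\Delta$ at the center. For large $C$, all functions $\theta_\omega:=t+\sum_l\omega_lb_l$ belong to $\Theta$. Lemma~\ref{lem:hull}(b) and \eqref{eq:concave} give Borel choices of $Q_x^0\in\cK_t$ and $Q_x^1\in\cK_{t+b_l(x)}$ on $B_l$ with
\[
1-A_\lambda(Q_x^0,Q_x^1)\le4\eta(\Delta)\qquad\text{for all }\lambda .
\]
Take $g=g_0$ on the balls. Elsewhere, take $g$ constant and use a fixed conditional distribution in $\{T=t\}$. The quantity to be bounded in Result~\ref{res:windows} is at most
\[
C'n\Delta^{d/s}\eta(\Delta)\le C'(2c)^{d/s}\log(4/\Delta_n),
\]
which is less than $(\log M)/2$ for small $c$ and large $n$. A band of width less than $\Delta$ that covers $\theta_\omega$ determines $\omega$. If $W_n<\Delta$, Lemma~\ref{lem:mix} would thus give an estimator with $P_\omega^n(\hat\omega=\omega)\ge1-2\alpha$ for all $\omega$. Result~\ref{res:windows} excludes this for large $n$, proving (b).

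\emph{Step 4: preliminaries for (c).} Now $s\le1$, the level sets are convex, and $\eta$ is positive on $(0,1]$. Monotonicity of $I_\lambda$ and \eqref{eq:concave} give
\begin{equation}\label{eq:Jeta}
c\Delta^{d/s}\eta(\Delta/2)\le J(\Delta)\le C\Delta^{d/s}\eta(\Delta).
\end{equation}
In particular, $\Delta_n^*\to0$. Put $\ell_n:=(d/s)\log(1/\Delta_n^*)$. Since $b_{a\Delta}(x)=ab_\Delta(a^{-1/s}x)$, the ratio $J(\Delta)/\Delta^{d/s}$ is nondecreasing. Approaching $\Delta_n^*$ from either side in its definition, we obtain, for fixed $a$ and large $n$,
\begin{equation}\label{eq:scale}
ng_0J(a\Delta_n^*)\ge a^{d/s}\ell_n\ \text{ if }a>1,\qquad ng_0J(a\Delta_n^*)\le a^{d/s}\ell_n\ \text{ if }a<1 .
\end{equation}
We also have $\eta(1/N)\le1/N$ for each integer $N\ge1$. Indeed, cut a segment from $\{T=0\}$ to $\{T=1\}$ into $N$ equal pieces. The functional increases by at least $1/N$ on one of them, and $1-A_{1/2}$ is at most the total variation distance.

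\emph{Step 5: upper bound in (c).} Put $\Delta:=(1+\epsilon)\Delta_n^*$. By \eqref{eq:Jeta}, \eqref{eq:scale} and Step 2, the score band has width at most $C_1\Delta$ with probability tending to one. Fix a small $\xi>0$. Let $j$ and $k$ be the smallest integers with $L(\sqrt d\,2^{-j})^s\le\xi\Delta$ and $2^{-k}\le\xi\Delta$. We have $n\Delta^{d/s}\ge c\ell_n/\eta(\Delta)$ and $\eta(\Delta)\to0$, so $P^n(E_{j,\xi})\to1$ by \eqref{eq:design}.

Suppose that $\theta,\theta'\in\Theta$ and $x_0\in\cO$ satisfy
\[
D:=\theta'(x_0)-\theta(x_0)\in[(1+4\xi)\Delta,\ C_1\Delta],
\]
and let $t$ be the midpoint of the two values. Where $b_D(x-x_0)>0$, the H\"older condition gives
\[
t-D\le\theta(x)\le t-b_D(x-x_0),\qquad t+b_D(x-x_0)\le\theta'(x)\le t+D .
\]
Let $S$ be the union of the dyadic cubes of side $2^{-j}$ that meet $\{x:b_\Delta(x-x_0)>0\}$. On such a cube, let $b$ be the infimum of $b_D(\cdot-x_0)$. By the choice of $j$, we have $b\ge b_\Delta(\cdot-x_0)+\xi\Delta$ throughout the cube. Define $\underline f$ by rounding $t-b$ up to $2^{-k}\mathbb{Z}$, and $\overline f$ by rounding $t+b$ down. Then
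\[
\theta\le\underline f\le t-b_\Delta(\cdot-x_0),\qquad t+b_\Delta(\cdot-x_0)\le\overline f\le\theta'\qquad\text{on }S .
\]
For any sufficiently large constant $m$, this is a contrast of order $(j,k,m)$ that $\theta$ lies below and $\theta'$ lies above. The function $\iota$ is constant on each cube. By \eqref{eq:concave}, some admissible $\lambda$ therefore gives, on $E_{j,\xi}$,
\[
\sum_{i=1}^n\iota(X_i)\ge(1-\xi)\Big(1-\frac1m\Big)\Big(1-\frac2{m+1}\Big)ng_0J(\Delta).
\]
Meanwhile, $\tau_{j,k,m}=\{1+o(1)\}\ell_n$. By \eqref{eq:scale}, condition \eqref{eq:pair} holds for small $\xi$, large $m$ and large $n$. So the width is at most $(1+4\xi)(1+\epsilon)\Delta_n^*$ with probability tending to one.

\emph{Step 6: lower bound in (c).} Put $\Delta':=(1-\epsilon)\Delta_n^*$ and $\Delta:=(1-\epsilon)\Delta'$. Choose $t$ attaining the infimum in $J(\Delta')$ to within $1/n$. Rounding $b_{\Delta'}$ down to multiples of $(\Delta'-\Delta)/2$ gives a function $\bar b$ with finitely many values and $b_\Delta\le\bar b\le b_{\Delta'}$.

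Apply (S3) with one pair of distributions for each positive value of $\bar b$. This yields pairs $(\bar Q_x^0,\bar Q_x^1)\in\cK^-_{t-\bar b(x)}\times\cK^+_{t+\bar b(x)}$, which do not depend on $\lambda$, such that
\[
\sup_\lambda\int_{\bar b>0}\{1-A_\lambda(\bar Q_x^0,\bar Q_x^1)\}\,dx=\sup_\lambda\int I_\lambda\{t-\bar b(x),t+\bar b(x)\}\,dx\le J(\Delta')+1/n .
\]
By Lemma~\ref{lem:hull}(b), where $b_\Delta(x)>0$ we can replace them by Borel choices in $\cK_{t-b_\Delta(x)}\times\cK_{t+b_\Delta(x)}$ without decreasing any affinity.

Translate this construction to $M\asymp\Delta^{-d/s}$ balls in $\cO$, with centers $x_l$ and mutual distances at least $(\Delta/L)^{1/s}$. All functions
\[
\theta_\omega:=t+\sum_l(2\omega_l-1)\,b_\Delta(\cdot-x_l)
\]
then belong to $\Theta$, and $\log M=\ell_n+O(1)$. Complete the distributions as in Step 3. By \eqref{eq:scale}, Result~\ref{res:windows} applies. As in Step 3, it gives $W_n\ge(1-\epsilon)^2\Delta_n^*$ for large $n$. Letting $\epsilon$ and $\xi$ tend to zero proves (c).

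\medskip
\noindent\textbf{Proof of Theorem 3.}\\
The proof of Lemma~\ref{lem:mix} applies to constant values of $(T,\Gamma)$. The two-point argument in Step 3 above therefore gives $W_n^\Gamma\ge\Delta_\Gamma$.

For the upper bound, use the bounded Lipschitz metric. Let $\cK^\delta_{t,z}$ be the closed convex hull of $\{|(T,\Gamma)-(t,z)|\le\delta\}$. Given $\epsilon>0$, there is $\delta>0$ such that $\cK^\delta_{t,z}$ and $\cK^\delta_{t',z'}$ are more than $2\delta$ apart whenever $|t-t'|\ge\Delta_\Gamma+\epsilon$. Otherwise, letting $\delta\to0$ and taking limits of the representing measures in (S1) would contradict the definition of $\Delta_\Gamma$.

By Result~\ref{res:holder}(a), there is a fixed partition of $[0,1]^d$ into cubes on which $(T,\Gamma)(Q_x)$ varies by at most $\delta$. For each cube $B$ and $x\in B$, the distribution of $Y$ given $X\in B$ lies in $\cK^\delta_{T(Q_x),\Gamma(Q_x)}$. Since $\cQ$ is tight and $g\ge g_0$, its empirical counterpart is within $\delta$ of it with probability tending to one, uniformly over the model. On $B$, take the smallest interval containing all $t$ for which some $\cK^\delta_{t,z}$ is within $\delta$ of the empirical distribution. This band is honest for large $n$ and has width at most $\Delta_\Gamma+\epsilon$.

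\medskip
\noindent\textbf{Proof of Theorem 4.}\\
The function $z\mapsto\{z-\log(1+z)\}/z^2$ is decreasing on $(-1,\infty)$. Hence $\exp\{aV-\psi(a)V^2\}\le1+aV$ for $|a|<1$ and $|V|\le1$. By (R1), the exponential of the left side of \eqref{eq:rao} has null expectation at most one. Markov's inequality and a union bound give level $\alpha$.

Put $\beta:=(\log n/n)^{1/(2s+d)}$, so that $n\beta^{2s+d}=\log n$. When $2^{-j}\asymp\beta$, we have
\begin{equation}\label{eq:tau}
\tau_j=\{1+o(1)\}\frac{d}{2s+d}\log n .
\end{equation}
In Steps 1--3, events hold with probability tending to one uniformly over $\cM_\delta$, for sufficiently small $\delta$. We call $\theta\in\Theta$ \emph{retained} if it is not rejected.

\emph{Step 1: a preliminary bound.} We claim that every retained $\theta$ satisfies $|\theta-\theta_P|\le C_0\beta^s$ on $|x-x_*|\le3\delta/2$, with $C_0\ge1$ independent of $\delta$. Suppose that this fails at $x$. Result~\ref{res:holder}(a) gives a dyadic cube $B$ within distance $O(\beta)$ of $x$, of a fixed side $2^{-j_0}\asymp\beta$, on which $\theta-\theta_P$ has one sign and absolute value at least $C_0\beta^s/2$. Suppose that the sign is positive, the other case being symmetric.

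Take $h=a1_B$ with $a\in\mathcal{A}_n$ and $a\sim\beta^s$. By monotonicity of $V$, the left side of \eqref{eq:rao} is at least
\[
\sum_{X_i\in B}\big\{aV(\theta_P(X_i)+C_0\beta^s/2,\,Y_i)-\psi(a)\big\},
\]
which does not involve $\theta$. By (R2), this sum has mean at least $(cC_0-C)\log n$. Its variance is at most $C\log n$, and its summands are uniformly $o(1)$. For large $C_0$, Bernstein's inequality shows that it exceeds $\tau_{j_0}$ with probability at least $1-n^{-2}$. There are $O(n)$ cubes, so the claim follows.

\emph{Step 2: sums over small cubes.} Fix a small $\xi>0$, choose $j$ with $2^{-j}\in(\xi\beta/2,\xi\beta]$, and put $N:=ng_*2^{-jd}$. Consider dyadic cubes $B$ of side $2^{-j}$ inside the ball $|x-x_*|\le5\delta/4$. For retained $\theta$, Step 1 and Result~\ref{res:holder}(a) show that $\theta-\theta_P$ varies by at most $\zeta\beta^s$ on each $B$, where $\zeta:=C\xi^{s\wedge1}<1$.

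Let $\mathcal{G}$ be the finite set of multiples of $\zeta\beta^s$ with absolute value at most $(C_0+1)\beta^s$. For $\delta$ small enough in terms of $\xi$, and simultaneously for all $B$ and all $a<a'$ in $\mathcal{G}$,
\begin{align*}
\Big|\sum_{X_i\in B}\{V(\theta_P(X_i)+a',Y_i)-V(\theta_P(X_i)+a,Y_i)\}-Nc_*(a'-a)\Big|&\le\xi Nc_*(a'-a),\\
\sum_{X_i\in B}V(\theta_P(X_i),Y_i)^2&\le(1+\xi/2)Nv_* .
\end{align*}
Indeed, (R2) controls the means. These grow as a power of $n$, and the summands are bounded and nonnegative, so Bernstein's inequality applies. Since $|V^2-V'^2|\le2|V-V'|$ for $V,V'\in[-1,1]$, the two displays imply that every retained $\theta$ satisfies
\[
\sum_{X_i\in B}V(\theta(X_i),Y_i)^2\le(1+\xi)Nv_* .
\]

\emph{Step 3: proof of (a).} Let $\theta$ and $\theta'$ be retained. Put $u:=\theta'-\theta$ and $u_B:=(\sup_B|u|-4\zeta\beta^s)_+$. If $u_B>0$, then two points of $\mathcal{G}$ at distance at least $u_B$ lie between $\theta-\theta_P$ and $\theta'-\theta_P$ throughout $B$. With $e_B$ denoting the sign of $u$ on $B$, Step 2 gives
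\[
e_B\sum_{X_i\in B}\{V(\theta'(X_i),Y_i)-V(\theta(X_i),Y_i)\}\ge(1-\xi)Nc_*u_B .
\]
Fix $R>0$ and a point $x$ with $|x-x_*|\le\delta$. For large $n$, the cubes meeting the ball of radius $R\beta$ about $x$ fit in one block. On each of them, let $h$ be the element of $\mathcal{A}_n$ nearest to $e_Bc_*u_B/(2v_*)$, and let $h$ vanish elsewhere. Inequality \eqref{eq:rao} fails for both $(\theta',h)$ and $(\theta,-h)$. Adding the two inequalities and using $\psi(a)\sim a^2/2$ gives
\[
(1-3\xi)\,N\sum_B\frac{u_B^2}{4\sigma_*^2}\le2\tau_j+o(\log n).
\]
Define $w(z):=u(x+\beta z)/(2\beta^s)$. On $|z|\le R$ we have $[w]_s\le L$ and $|w|\le C_0$. By \eqref{eq:tau}, for large $n$,
\[
\int_{|z|\le R}(|w|-2\zeta)_+^2\,dz\le(1+5\xi)\,\Omega,\qquad\text{where }\ \Omega:=\frac{2d\sigma_*^2}{(2s+d)g_*}.
\]
Consider functions satisfying these constraints along sequences $\xi\to0$ and $R\to\infty$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a function on $\mathbb{R}^d$ with $[w]_s\le L$ and $\int w^2\le\Omega$. By scaling, such a function satisfies
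\[
|w(0)|\le\kappa L^{d/(2s+d)}\Omega^{s/(2s+d)}=\rho_n/(2\beta^s).
\]
So, for small $\xi$ and large $R$, we have $|u(x)|\le(1+\epsilon)\rho_n$. This proves (a).

\emph{Step 4: proof of (b).} By Result~\ref{res:holder}(b) and scaling, there are a compactly supported function $w$ and a number $\epsilon'>0$ with
\[
[w]_s\le L,\qquad 2\beta^sw(0)=(1-\epsilon)\rho_n,\qquad \int w^2\le(1-\epsilon')\Omega .
\]
Put $b:=\beta^sw(\cdot/\beta)$. Choose $M\asymp\beta^{-d}$ centers $x_l$ within distance $\delta$ of $x_*$, separated by a large multiple of $\beta$. For large $n$, all functions $\theta_\omega:=t_*+\sum_l(2\omega_l-1)b(\cdot-x_l)$ belong to $\Theta$.

Write $V_*:=V(t_*,\cdot)$, take $U$ as in (R3) close to $V_*$, and put $Q^a:=(1+aU)Q_*$. Since $Q^aV_*=aQ_*(UV_*)$, condition (R2) gives
\[
T(Q^a)-t_*=-\{1+o(1)\}\,a\,Q_*(UV_*)/c_*\qquad\text{as }a\to0 .
\]
By continuity and (S2), the two values $t_*\pm b(x-x_l)$ are attained at Borel choices $a_\pm(x)$, with
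\[
|a_+(x)-a_-(x)|=\{2+o(1)\}\,c_*\,|b(x-x_l)|/Q_*(UV_*).
\]
Because $U$ is bounded, $1-A_\lambda(Q^{a_-},Q^{a_+})\le\{1+o(1)\}(a_+-a_-)^2Q_*(U^2)/8$, uniformly in $\lambda$.

Use these conditional distributions on the supports of the bumps, and $Q_*$ elsewhere. Take $g=g_*$ on $|x-x_*|\le2\delta$ and $g$ constant elsewhere. For small $\delta$ and large $n$, the resulting distributions $P_\omega$ belong to $\cM_\delta$. The quantity to be bounded in Result~\ref{res:windows} is at most
\[
\{1+o(1)\}\,\frac{ng_*c_*^2\,Q_*(U^2)}{2\{Q_*(UV_*)\}^2}\int b^2\ \le\ \Big(1-\frac{\epsilon'}2\Big)\frac{d}{2s+d}\log n,
\]
provided that $U$ is close enough to $V_*$. Since $\log M\sim\{d/(2s+d)\}\log n$, Result~\ref{res:windows} applies. A band that covers $\theta_\omega$ and has $w_\delta<(1-\epsilon)\rho_n$ determines $\omega$. So this event has probability $o(1)$ under some $P_\omega$. For an honest band, it follows that $P_\omega^n\{w_\delta\ge(1-\epsilon)\rho_n\}\ge1-\alpha-o(1)$, which proves (b).

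\end{document}
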